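# Revisiting linear-complexity attention: every softmax layer counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Linformer and its successors replace softmax attention by layers whose cost is linear in the sequence length $n$. We ask how many softmax layers a causal model must keep, and prove unconditional lower bounds. For every $L$, we give a task that $L+1$ single-head softmax layers solve exactly. A model with $L$ softmax layers and any number of linear layers needs total width $n^{1/(2(L+1)^2)}/O(L^3)$ to reach accuracy $2/3$ on random inputs. The previous bound was $n^{2^{-4L}}$, for worst-case inputs. At polylogarithmic width, this raises the depth lower bound for decoder-only Transformers from order $\log\log n$ to order $\sqrt{\log n/\log\log n}$. We also prove that pointer doubling is optimal: for fixed $k$ and width $o(n^{1/k})$, following $k$ pointers takes exactly $\lfloor\log_2k\rfloor+1$ softmax layers. Both results follow from one resampling argument.*

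## 1. Introduction and related work

Self-attention (Vaswani et al., 2017) compares all pairs of tokens. Linformer (Wang et al., 2020) avoids this cost by projecting the keys and values along the sequence. Verma (2021) aims to remove the dependence on the projection dimension by applying softmax to queries and keys separately. Kernel attention (Katharopoulos et al., 2020) and state-space models (Gu and Dao, 2023) also compress the sequence into a small state. The question behind all these methods is whether such layers can do the work of softmax attention.

Approximating one attention layer quickly is hard under fine-grained complexity assumptions (Alman and Song, 2023; Haverbeck et al., 2026). That does not settle the question, since a deep network may reach the same answer by another route. It may also keep a few softmax layers among many linear ones. Understanding these hybrids requires lower bounds for networks with several softmax layers, and few are known.

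Sanford et al. (2023) and Peng et al. (2024) proved bounds for one layer. Sanford et al. (2024) solved the $k$-hop induction task with $\lfloor\log_2k\rfloor+2$ layers. They showed that $\Omega(\log k)$ layers are necessary for polynomially large $k$, assuming a conjecture about parallel computation.

The closest work is by Chen, Peng and Wu (2024), who gave the first unconditional bound for multi-layer decoder-only Transformers. With $L$ layers, $h$ heads, head dimension $d$ and precision $p$, their composition task requires $hdp>n^{2^{-4L}}$. This bound is vacuous beyond depth of order $\log\log n$. Ye et al. (2026) extended their method to hybrids whose number of linear layers is bounded in terms of $L$.

We replace the exponentially small exponent by an inverse quadratic one. Our bounds hold on random inputs, and they limit linear layers only through their total width. Table 1 compares the results.

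| Work | Task | Lower bound | Hardness |
|---|---|---|---|
| Sanford et al. (2024) | $k$-hop, $k=n^{\Theta(1)}$ | Depth $\Omega(\log k)$ | Conditional |
| Chen et al. (2024) | Sequential composition | Width $n^{2^{-4L}}$ | Worst case |
| Theorem 1 | $L+1$ automaton steps | Width $n^{1/(2(L+1)^2)}/O(L^3)$ | Average case |
| Theorem 2 | $k$ pointers, $k$ fixed | Width $\Omega(n^{1/k})$ if $L\le\log_2k$ | Average case |

**Table 1:** Lower bounds for causal models with $L$ softmax layers on sequences of length $n$.

Our automaton task is essentially the task of Chen et al. with different table sizes. We also take from them the idea of keeping several versions of a table that produce the same messages. They find these versions by a pigeonhole argument, with parameters that grow doubly exponentially. We draw them as conditionally independent copies, a device familiar from information inequalities (Zhang and Yeung, 1998), and match each table's size to the number of entries the copies reach. The round-by-round structure goes back to pointer chasing (Nisan and Wigderson, 1993).

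## 2. Background

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

**Causal models:**
Position $i$ starts with a hidden state $u_i$ consisting of $i$ and its token. Hidden states may be arbitrarily large and all maps below are arbitrary. Thus feed-forward networks, residual connections and positional encodings are free. There are two kinds of layers, in any order.

- A *linear layer of width $m$* computes an $m$-bit state $r_i$ from $r_{i-1}$ and $u_i$, with $r_0$ fixed. It replaces $u_i$ by a function of $u_i$ and $r_i$.
- A *full layer of width $m$* assigns to position $i$ and each interval $J\subseteq[i]$ an $m$-bit *summary*, which depends on $u_i$ and $(u_j)_{j\in J}$. The summaries of two adjacent intervals, together with $u_i$, determine the summary of their union. The layer replaces $u_i$ by a function of $u_i$ and the summary of $[i]$.

We write $L$ for the number of full layers. The *total width* $W\ge1$ is the sum of the widths of all layers. The output token is a function of the final state of the last position.

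With chain of thought, the model appends its output token and runs again. We say it uses $T$ *passes* if the $T$-th output is the answer. Unless stated otherwise, $T=1$. Our lower bounds extend to randomized models by fixing the randomness.

**Linear-complexity attention:**
Let $Q_j,K_j,V_j\in\mathbb R^d$ be the query, key and value at position $j$. The causal form of Verma's attention depends on earlier positions only through
$$\sum_{j\le i}\exp(K_j/\sqrt d)\,V_j^{T}\qquad\text{and}\qquad\sum_{j\le i}\exp(K_j/\sqrt d),$$
where $\exp$ acts entrywise. With $h$ heads and $p$-bit accumulators, this is a linear layer of width $O(hd^2p)$. A causal Linformer with projection dimension $\kappa$ keeps running projections of the keys and values, and has width $O(h\kappa dp)$. Kernel attention, state-space layers and sliding windows are linear layers too.

**Softmax attention:**
Let the entries of $Q_i,K_j,V_j$ be $p$-bit fixed-point numbers. Round each weight $\exp(Q_i^TK_j/\sqrt d)$ to a floating-point number with a $p$-bit mantissa. Discard weights whose binary exponent is more than $p$ below the largest exponent in the row, and take the weighted average of the values exactly.

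This is a full layer. The summary of an interval records its largest exponent. For that exponent and each of the $p$ exponents below it, it also records the sum of the mantissas and the sum of the mantissas times the values. With $h$ heads, the width is $O(hdp(p+\log n))$. If the weights are instead $p$-bit fixed-point numbers, the two usual partial sums give width $O(hd(p+\log n))$.

**The tasks:**
Fix $k\ge2$, an alphabet size $b$, and sizes $M_0,\dots,M_k$ with $M_k=2$. The input consists of tables and a query,
$$z_l:[M_{l-1}]\times[b]\to[M_l]\quad(1\le l\le k),\qquad q=(v_0,w_1,\dots,w_k)\in[M_0]\times[b]^k.$$
The answer is $v_k$, where $v_l=z_l(v_{l-1},w_l)$. In other words, the context describes an automaton and the query asks whether it accepts a word.

Table $z_l$ has $N_l=bM_{l-1}$ entries. They occupy *block $l$*, one entry per token. The query is a single token and forms block $0$. The sequence is $z_k,z_{k-1},\dots,z_1,q$. It can be padded with leading blanks, which we count as part of block $k$. *Accuracy* is the probability of a correct answer when the query and all table entries are independent and uniform.

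We use two choices of sizes. In both, tokens have $O(\log n)$ bits.

- $\mathrm{Aut}(k,g)$, for an integer $g\ge3$, has $b=g^2$ and $M_l=g^{(2k-1)l}$ for $l<k$. Its length is at most $2N_k=2g^{2k^2-3k+3}\le g^{2k^2}$.
- $\mathrm{Ptr}(k,y)$, for an integer $y\ge2$, has $b=1$ and $M_l=y^{l+1}$ for $l<k$. This is plain pointer chasing. Here $N_l=y^l$, and the length is at most $2y^k$.

**Entropy:**
We write $H$ for entropy, $I$ for mutual information, and $\operatorname{dist}(\mu)$ for the total variation distance of a distribution $\mu$ from uniform. We use the chain rule and three standard inequalities.

- *Pinsker:* a bit $Y$ satisfies $|\Pr(Y=1)-\frac12|\le\sqrt{(1-H(Y))/2}$.
- *Hoeffding:* an average $A$ of $m$ independent $[0,1]$-valued variables satisfies $\mathbb E e^{\lambda(A-\mathbb EA)}\le e^{\lambda^2/(8m)}$.
- *Gibbs:* if $Y$ takes values in a finite set and $Y'$ is uniform on that set, then $\mathbb Ef(Y)\le(H(Y')-H(Y))\ln2+\ln\mathbb Ee^{f(Y')}$ for every real function $f$.

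## 3. Method

Call a softmax layer *small* if it has one head, head dimension 2 and precision $O(\log n)$.

**Theorem 1.** Let $k\ge2$ and $g\ge3$.

(a) For every $L\ge1$, a model with $L$ small softmax layers solves $\mathrm{Aut}(k,g)$ exactly in $\lceil k/L\rceil$ passes.

(b) Suppose a model has $L$ full layers, any number of linear layers, and total width $W$. If it uses $T$ passes and $TL<k$, then its accuracy on $\mathrm{Aut}(k,g)$ is at most
$$\frac12+\sqrt{\frac{2k^3W}{g}}.$$

Take $T=1$, $k=L+1$ and $g=\lfloor n^{1/(2k^2)}\rfloor$. Then accuracy $2/3$ requires $W\ge g/(72k^3)$, which is the bound in Table 1. If $1\le L\le c\sqrt{\log n/\log\log n}$, then $g\ge(\log n)^{1/(8c^2)}-1$. Choosing $c$ small gives a strict hierarchy.

**Corollary 1.** For every $C$ there is $c>0$ such that the following holds for large $n$ and all $1\le L\le c\sqrt{\log n/\log\log n}$. Some task of length $n$ is solved exactly by $L+1$ small softmax layers, while every model with $L$ full layers and total width at most $(\log n)^C$ has accuracy at most $\frac12+\frac1{\log n}$.

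**Theorem 2.** Let $k\ge2$ and $y\ge2$.

(a) A model with $\lfloor\log k\rfloor+1$ small softmax layers solves $\mathrm{Ptr}(k,y)$ exactly.

(b) Suppose a model has $L\le\log k$ full layers, any number of linear layers, and total width $W$. For every positive integer $g$ with $kWg^k\le y$, its accuracy on $\mathrm{Ptr}(k,y)$ is at most $\frac12+k/\sqrt g$.

Taking $g=49k^2$ shows that accuracy $2/3$ requires $W>y/(k(49k^2)^k)$. For fixed $k$, this is $\Omega(n^{1/k})$.

### 3.1 Proof that a frozen output has low accuracy

We build a large family of correlated inputs that share the table $z_k$. We then show that accuracy is low whenever the outputs on the whole family reveal little about $z_k$.

Throughout this subsection, $x$ and $g$ are positive integers with
$$xN_l=gM_l\qquad(1\le l<k).\tag{1}$$
This holds for $\mathrm{Aut}(k,g)$ with $x=g^{2k-2}$. It holds for $\mathrm{Ptr}(k,y)$ with any $g$ and $x=gy$.

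Draw the tables uniformly and put $Z_l=(z_l,\dots,z_k)$. We define *records* $\Omega_1,\dots,\Omega_k$, using strings $R_l$ of at most $e_l$ bits that each application will specify. Start with $\Omega_1=R_1$, a function of $Z_1$. For $l=1,\dots,k-1$, do the following.

1. Draw $z_l^1,\dots,z_l^x$ independently from the conditional distribution of $z_l$ given $(\Omega_l,Z_{l+1})$.
2. Let $R_{l+1}$ be a function of $\Omega_l$, these copies, and $Z_{l+1}$.
3. Put $\Omega_{l+1}=(\Omega_l,z_l^1,\dots,z_l^x,R_{l+1})$.

A *scenario at stage $l$* is a tuple $s=(c_0,\dots,c_{l-1})$, where $c_0$ is any query and $c_1,\dots,c_{l-1}\in[x]$. Its input $X^s$ has query $c_0$ and tables
$$z_1^{c_1},\dots,z_{l-1}^{c_{l-1}},z_l,\dots,z_k.$$

A function $F$ of the input is *frozen at stage $l$* if, for each scenario $s$ at that stage, $F(X^s)$ is almost surely a function of $\Omega_l$. For example, the query and the first $l-1$ tables are frozen at stage $l$. Finally, let
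$$D_l=I(\Omega_l;Z_l).$$

**Lemma 1.**

(a) In each fixed scenario, the tables are independent and uniform.

(b) If $F$ is frozen at stage $l<k$, then $F(X^{(s,c)})=F(X^s)$ almost surely, for every stage-$l$ scenario $s$ and every $c\in[x]$. In particular, $F$ stays frozen at later stages.

(c) $D_1\le e_1$ and $D_{l+1}\le xD_l+e_{l+1}$.

*Proof.* The input $X^s$ is a fixed function of $(\Omega_l,z_l,Z_{l+1})$, and $X^{(s,c)}$ is the same function of $(\Omega_l,z_l^c,Z_{l+1})$. These triples have the same distribution, so (a) follows by induction. For the same reason, an almost sure identity $F(X^s)=f(\Omega_l)$ implies $F(X^{(s,c)})=f(\Omega_l)$. This proves (b).

For (c), write $Z=Z_{l+1}$. The copies are independent given $(\Omega_l,Z)$, so
$$
\begin{aligned}
I(\Omega_l,z_l^1,\dots,z_l^x;Z)
&\le I(\Omega_l;Z)+x\,I(z_l;Z\mid\Omega_l)\\
&\le x\,I(\Omega_l,z_l;Z)\\
&=x\,I(\Omega_l;Z\mid z_l)\le xD_l.
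\end{aligned}
$$
The equality uses the independence of $z_l$ and $Z$. Appending $R_{l+1}$ adds at most $e_{l+1}$ bits of information. The bound on $D_1$ is immediate. ∎

**Lemma 2.** Let $Y\in[M]^m$ be random with $H(Y)\ge m\log M-\Delta$, and let $\pi_Y$ be the empirical distribution of its entries. Then
$$\mathbb E\operatorname{dist}(\pi_Y)\le\sqrt{\frac{\Delta+M}{2m}}.$$

*Proof.* We have $\operatorname{dist}(\pi)=\max_{A\subseteq[M]}(\pi(A)-|A|/M)$. For uniform $Y'$ and $\lambda>0$, summing Hoeffding's inequality over $A$ gives
$$\mathbb Ee^{\lambda\operatorname{dist}(\pi_{Y'})}\le2^Me^{\lambda^2/(8m)}.$$
Gibbs' inequality then gives $\mathbb E\operatorname{dist}(\pi_Y)\le(\Delta+M)/\lambda+\lambda/(8m)$. Take $\lambda=\sqrt{8m(\Delta+M)}$. ∎

**Lemma 3.** Suppose $D_l\le\delta N_l$ for all $l\in[k]$. If $F$ is frozen at stage $k$, then its accuracy is at most $\frac12+k\eta$, where $\eta=\sqrt{(\delta+1/g)/2}$.

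*Proof.* We first show that the scenarios spread almost evenly over the entries of $z_k$. Let $\mu_l$ be the empirical distribution of $(v_{l-1},w_l,\dots,w_k)$ over all stage-$l$ scenarios. It is a function of $\Omega_l$. The distribution $\mu_1$ is uniform, because every query occurs once.

For $l<k$, let $\pi_l$ be the empirical distribution of the $xN_l$ entries of $z_l^1,\dots,z_l^x$. A sample from $\mu_{l+1}$ is obtained by sampling from $\mu_l$, choosing $c\in[x]$ uniformly, and replacing $(v_{l-1},w_l)$ by $z_l^c(v_{l-1},w_l)$. This operation sends the uniform distribution to the product of $\pi_l$ and the uniform distribution on the remaining letters. It cannot increase total variation distance, so
$$\operatorname{dist}(\mu_{l+1})\le\operatorname{dist}(\mu_l)+\operatorname{dist}(\pi_l).$$
The copies have large joint entropy:
$$H(z_l^1,\dots,z_l^x)\ge x\,H(z_l\mid\Omega_l,Z_{l+1})\ge x(N_l\log M_l-D_l).$$
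Lemma 2 and (1) give $\mathbb E\operatorname{dist}(\pi_l)\le\eta$. Therefore
$$\mathbb E\operatorname{dist}(\mu_k)\le(k-1)\eta.\tag{2}$$

For each of the $N_k$ addresses $\alpha$ of $z_k$, put $\beta_\alpha=|\Pr(z_k(\alpha)=1\mid\Omega_k)-\frac12|$. By subadditivity of entropy,
$$\sum_\alpha\bigl(1-H(z_k(\alpha)\mid\Omega_k)\bigr)\le N_k-H(z_k\mid\Omega_k)=D_k.$$
Pinsker's and Jensen's inequalities now give
$$\mathbb E\,\frac1{N_k}\sum_\alpha\beta_\alpha\le\sqrt{\delta/2}\le\eta.\tag{3}$$

In a stage-$k$ scenario $s$, the record $\Omega_k$ determines both $F(X^s)$ and the address $\alpha=(v_{k-1},w_k)$ of the answer. Given $\Omega_k$, the output is therefore correct with probability at most $\frac12+\beta_\alpha$. By Lemma 1(a), averaging over all scenarios gives the accuracy of $F$. It is at most
$$\frac12+\mathbb E\sum_\alpha\mu_k(\alpha)\beta_\alpha\le\frac12+\eta+(k-1)\eta,$$
by (2) and (3). ∎

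### 3.2 Proof that $k$ automaton steps need $k$ full layers

We prove a stronger statement, in which the context may be preprocessed in any way. A *protocol with advice and bandwidth $B\ge1$* has $k$ players.

- Player $j$ knows $z_j$ and an advice string $a_j$ of $BN_j$ bits. The advice is an arbitrary function of $Z_j$.
- The query is public. So is a $B$-bit string $a_0$, which is an arbitrary function of $Z_1$.
- In each round, the players simultaneously broadcast messages of fixed lengths, with at most $B$ bits in total.
- The output is a function of the query, $a_0$ and the messages.

This use of advice resembles the multiphase game of Pătraşcu (2010).

**Lemma 4.** A protocol with advice, bandwidth $B$ and at most $k-1$ rounds has accuracy at most $\frac12+k\sqrt{2B/g}$ on $\mathrm{Aut}(k,g)$.

*Proof.* We may assume there are exactly $k-1$ rounds. Use Section 3.1 with $x=g^{2k-2}=b^{k-1}$, so that $N_l=b(gx)^{l-1}$. We choose the strings $R_l$ to maintain the following invariant.

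> At stage $l$, the strings $a_0,\dots,a_{l-1}$ and the first $l-1$ rounds are frozen.

Take $R_1=a_0$. Given the invariant at stage $l<k$, let $R_{l+1}$ contain:

- the advice $a_l(z_l^c,Z_{l+1})$ for each $c\in[x]$;
- the round-$l$ messages of players $l+1,\dots,k$ on $X^s$, for each stage-$l$ scenario $s$.

These messages depend only on $Z_{l+1}$ and on public data that are already frozen. So $R_{l+1}$ has the form required in Section 3.1. By Lemma 1(b), the same messages are sent on $X^{(s,c)}$ for every $c$. Thus one recorded set of messages serves $x$ new scenarios.

For a player $j\le l$, both the table and the advice are now frozen. Hence that player's round-$l$ message is frozen too. This proves the invariant at stage $l+1$.

There are $b^kx^{l-1}\le xN_l$ scenarios at stage $l$, so we can take $e_{l+1}=2BxN_l$. Since $N_{l+1}=gxN_l$, Lemma 1(c) gives
$$\frac{D_1}{N_1}\le\frac B{g^2},\qquad\frac{D_{l+1}}{N_{l+1}}\le\frac{D_l/N_l+2B}{g}.$$
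As $g\ge3$, induction yields $D_l/N_l\le3B/g$ for every $l$. The output is frozen at stage $k$. Apply Lemma 3 with $\delta=3B/g$, for which $\eta\le\sqrt{2B/g}$. ∎

*Proof of Theorem 1(b).* We turn the model into a protocol with bandwidth $B=kW$.

For $1\le j<k$, let $a_j$ contain the state entering block $j$ in each linear layer. For each position in block $j$ and each full layer, let it also contain that position's summary of the interval before the block. This takes at most $WN_j$ bits, and by causality it depends only on $Z_j$. From $z_j$ and $a_j$, player $j$ computes all hidden states in block $j$, layer by layer. Player $k$ needs no advice, since block $k$ comes first. Let $a_0$ contain the linear-layer states entering the query position.

The players now compute the hidden states of the query and of the generated tokens in public. Linear layers need no communication. At a full layer, the hidden state of the current position is public, so each player can broadcast its summary of their own block. This takes one round and at most $kW$ bits. The summary of the remaining positions is computed from public data, and all the summaries are then merged.

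The simulation uses $TL\le k-1$ rounds. Lemma 4 gives the stated bound. ∎

If the query is spread over $m$ positions, including any filler tokens, the same proof applies with $W$ replaced by $mW$.

Lemma 4 also applies to dynamic data structures in the cell-probe model, where only memory accesses are charged. Polynomial lower bounds are known there for non-adaptive queries (Brody and Larsen, 2015) and for queries with a layered form of adaptivity (Ko and Weinstein, 2020). We obtain one for every constant number of rounds.

**Corollary 2.** Suppose a data structure with $\omega$-bit cells maintains the tables of $\mathrm{Aut}(k,g)$. Suppose it changes one entry with at most $t_u$ adaptive probes. Suppose also that it answers each query correctly with probability at least $2/3$, using $k-1$ rounds of at most $t_q$ parallel probes. Then
$$(t_u+t_q)\,\omega=\Omega(g/k^3).$$

*Proof.* Fix the random choices by averaging. Starting from a fixed memory, insert $z_k$, then $z_{k-1}$, and so on. Let $a_j$ list the contents of the cells read while $z_j$ is inserted. Player $j$ can replay this phase, and so knows every write made during it.

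In each query round, the probed addresses are public. For each address, every player announces whether their phase wrote to it and, if so, the last value written. The latest write, or the initial memory if there is none, gives the contents of the cell. This is a protocol with $B=k(t_u+t_q)(\omega+1)$. Lemma 4 forces $B\ge g/(72k^2)$. ∎

With $k$ rounds, one probe per round and one per update suffice, provided an entry fits in a cell.

### 3.3 Proof that pointer doubling is optimal

For plain pointer chasing, unrestricted advice could store the final answer for every table entry. We must therefore track how far each block can see after each layer.

*Proof of Theorem 2(b).* Use Section 3.1 with $x=gy$. Let $U_{i,t}$ be the list of hidden states in block $i$ just before full layer $t+1$. For $t=L$, it is the list of final states. Let $\rho_i$ list the states entering block $i$ in all linear layers. It is a function of $Z_{i+1}$.

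We choose the strings $R_l$ so that the following holds at all stages up to $k$.

> The list $\rho_i$ is frozen at stage $i+1$, and $U_{i,t}$ is frozen at stage $i+2^t$.

Assume this holds before stage $l$. First include $\rho_{l-1}$ in $R_l$. Since $U_{l-1,0}$ is determined by $\rho_{l-1}$ and the tokens of block $l-1$, it is frozen at stage $l$.

Next consider each pair $(i,t)$ with $i\ge0$, $0\le t<L$ and $i+2^{t+1}=l$, in increasing order of $t$. Put $j=i+2^t$, so that $i<j<l$. At full layer $t+1$, each position of block $i$ has a summary of the prefix formed by blocks $k,\dots,j+1$. Call these the *far summaries*. Include them in $R_l$ for all stage-$l$ scenarios.

The lists $U_{i,t},\dots,U_{j,t}$ are all frozen by stage $j+2^t=l$. Together with the far summaries and $\rho_i$, they determine $U_{i,t+1}$. Hence $U_{i,t+1}$ is frozen at stage $l$, as required.

It remains to count the far summaries. They depend only on $U_{i,t}$ and the tables with index greater than $j$. In a scenario $(c_0,\dots,c_{l-1})$:

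- They do not depend on $c_0,\dots,c_{i-1}$, by causality.
- They do not depend on $c_j$. Indeed, $U_{i,t}$ is frozen at stage $j$, so by Lemma 1(b) it is the same for all choices of $c_j,\dots,c_{l-1}$.

It therefore suffices to record them once for each choice of the other $l-i-1$ indices. For $i\ge1$, block $i$ has $y^i$ positions, which gives $y^ix^{l-i-1}\le x^{l-1}$ summaries. For $i=0$, there is one position and $c_0$ has $y$ values, which gives $yx^{l-2}\le x^{l-1}$ summaries.

Each full layer occurs in at most one pair $(i,t)$ at a given stage. Including $\rho_{l-1}$, we can thus take $e_l=Wx^{l-1}$. Lemma 1(c) gives $D_l\le lWx^{l-1}$, and so
$$\frac{D_l}{N_l}\le\frac{kWg^{k-1}}y\le\frac1g.$$
The output is determined by $U_{0,L}$, which is frozen at stage $2^L\le k$. Lemma 3 with $\delta=1/g$ completes the proof. ∎

In the *$k$-hop induction task* of Sanford et al. (2024), a hop moves from a position to the position just after the most recent earlier occurrence of its token. The answer is the token reached after $k$ hops. The alphabet may be as large as the sequence length.

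**Corollary 3.** Fix $k\ge2$. A model that solves $k$-hop induction at the last position of every length-$n$ input needs at least $\lfloor\log k\rfloor+1$ full layers, or total width $\Omega(n^{1/k})$.

*Proof.* Take a random instance of $\mathrm{Ptr}(k,y)$ with $y=\lfloor(n/4)^{1/k}\rfloor$. Use disjoint symbols for the sets $[M_0],\dots,[M_k]$. Write each table entry as two tokens, its address followed by its value. End with $v_0$, and pad the front to length $n$.

The hops follow $v_1,\dots,v_k$ unless, for some $l<k$, the value $v_l$ also occurs in another entry of $z_l$. For each $l$, this has probability at most $N_l/M_l=1/y$. So the model has accuracy at least $1-k/y$, which exceeds $2/3$ for large $n$.

The blocks are now twice as long, which at most doubles each $e_l$ in the preceding proof. Theorem 2(b) therefore applies with $2W$ in place of $W$. ∎

This lower bound is within one layer of the construction of Sanford et al.

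### 3.4 Method to construct the matching softmax networks

The constructions use a standard lookup head. Give position $j$ the key $(2j,-j^2)$. A position that wants to read an earlier position $a$ uses the query $\lambda(a,1)$, where $\lambda=2(p+2)$. The score of position $j$ is
$$\frac{\lambda}{\sqrt2}\left(a^2-(j-a)^2\right).$$
Every other weight is smaller than the weight of $a$ by a factor exceeding $2^{p+2}$, and is discarded. The head therefore returns exactly the value at $a$. Precision $p=O(\log n)$ suffices for the keys, the queries and any $O(\log n)$-bit value.

*Proof of Theorem 1(a).* The last position holds the word and the current state $v_{l-1}$. One layer looks up $z_l(v_{l-1},w_l)$, so one pass performs $L$ steps. If steps remain, the model emits the word, the step number and the current state as its next token. ∎

*Proof of Theorem 2(a).* We use pointer doubling, as in Sanford et al. (2024). Regard the query as a table $z_0$ with one entry. We maintain that after $t$ layers, the position of entry $\alpha$ in block $i$ holds the result of applying $z_i,\dots,z_{\min(i+2^t-1,k)}$ to $\alpha$.

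This holds for $t=0$. If $i+2^t\le k$, the stored result is an address in the earlier block $i+2^t$, and one lookup establishes the claim for $t+1$. Otherwise the position keeps its result. The query holds the answer once $2^t>k$, that is, after $\lfloor\log k\rfloor+1$ layers. ∎

## 4. Conclusion

In a causal model of polylogarithmic width, linear-complexity layers cannot in general replace even one softmax layer. We proved this at every depth up to order $\sqrt{\log n/\log\log n}$, on random inputs and without complexity assumptions. We also determined the exact number of softmax layers needed to follow a fixed number of pointers.

Two limits remain. The proofs use the causal mask, so they say nothing about bidirectional encoders. The exponent of the width bound also still decreases with depth. We leave open a bound of $n^c$ with one constant $c>0$ for all constant depths.
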